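# SEALED-UCB: CONFIDENTIAL AUDITS REMOVE THE PRICE OF ADAPTIVITY IN HUMAN–AI DELEGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

People who submit work to a human–AI team can watch how it is routed and steer later tasks toward the organization's blind spots. Standard guarantees handle this by widening confidence intervals by a factor $\sqrt d$, where $d$ is the task dimension, which multiplies the number of paid audits by $d$. We prove that the widening is unnecessary when raw assessments are kept confidential. Users may know every handler's true capabilities, see every routing and audit decision, and read every interval. Our main theorem gives polynomial-time confidence intervals for adaptive linear regression whose radius is polylogarithmic and independent of the dimension, under unknown sub-Gaussian martingale noise. With $H$ humans, $T$ rounds and audit price $c_R$, the resulting policy SEALED-UCB has regret $\widetilde O(\sqrt{dHT}+(c_Rd)^{1/3}T^{2/3})$ and $\epsilon$-insensitive regret $\widetilde O(Hd/\epsilon+c_Rd/\epsilon^2)$, apart from a start-up term. Both rates are optimal up to logarithmic factors. The theorem also gives $\widetilde O(\sqrt{dT})$ regret for $K$-armed linear bandits whose menus adapt to past actions, a rate known to be impossible for fully adaptive menus. The proof has two new components: a method for answering adaptive linear queries about a Gaussian mean with polylogarithmic loss of accuracy, and an online conversion of arbitrary sub-Gaussian labels into Gaussian ones.

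## 1 INTRODUCTION

An organization that divides work between employees and an AI system has to pay to find out where the AI is reliable. The DELEGATE-UCB paper (Anonymous, 2026) models this as a contextual bandit. Human work is assessed routinely, whereas the machine is assessed only through paid audits. For tasks with $d$ features, its policy buys $\widetilde O(d^2/\epsilon^2)$ audits to route within a tolerance $\epsilon$. That paper leaves the optimal dependence on $d$ and on the team size open.

One factor of $d$ pays for learning $d$ coefficients. The other pays for adaptivity. Suppose each coordinate has been audited $n$ times with unit noise. The ridge estimate then has error about $1/\sqrt n$ on a fixed unit task, but about $\sqrt{d/n}$ on the task aligned with its error vector. A policy facing adaptive users must be ready for that task.

Keeping audit results confidential is a natural defense, but it does not protect the ridge estimate. Each routing decision compares the estimate with a threshold, so users can locate it by trial and error. The organization has to act on its data in public, and its actions reveal the data.

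We show that a different estimator can be used in public for any polynomial number of rounds while staying almost as accurate as it would be on tasks fixed in advance.

**Contributions.** *Publishable intervals.* We construct confidence intervals with a polylogarithmic, dimension-free radius (Theorem 4). They are valid against a computationally unbounded adversary that knows the true parameter, reads all earlier intervals, and chooses both the design and the query points. The noise distributions may be unknown and may change with the history.

*Optimal delegation.* Optimistic routing with these intervals attains the minimax rates in $d$, $H$, $c_R$, $T$ and $\epsilon$ (Theorems 1, 5 and 6). The table omits logarithms, scale parameters and an additive $\widetilde O(Hd)$ term.

| | DELEGATE-UCB | SEALED-UCB |
|---|---|---|
| Raw assessments | may be public | confidential |
| Confidence radius | $\sqrt d$ | polylogarithmic |
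| Total regret | $d\sqrt{HT}+d^{2/3}c_R^{1/3}T^{2/3}$ | $\sqrt{dHT}+d^{1/3}c_R^{1/3}T^{2/3}$ |
| $\epsilon$-insensitive regret | $Hd^2/\epsilon+c_Rd^2/\epsilon^2$ | $Hd/\epsilon+c_Rd/\epsilon^2$ |

### 1.1 RELATED WORK

**Learning from paid feedback.** Our delegation model and the analysis of threshold audits follow Anonymous (2026). Tucker et al. (2023) obtain a $T^{2/3}$ tradeoff for bandits with costly observations. In prediction with abstention (Strehl & Littman, 2007), $\widetilde O(d/\epsilon^2)$ labels suffice when the inputs are fixed in advance (Cesa-Bianchi et al., 2009). The selective-sampling bounds for adaptive inputs scale as $d^2/\epsilon^2$ (Dekel et al., 2012; Sekhari et al., 2023).

**Confidence under adaptive designs.** The $\sqrt d$ radius comes from the self-normalized bound of Abbasi-Yadkori et al. (2011). Vakili et al. (2021) asked whether its kernel analogue can be tightened, and Lattimore (2023) gave a negative answer in continuous time. The layered algorithms of Auer (2002) and Chu et al. (2011) avoid the factor, but their independence argument needs contexts that do not react to the learner. For fully adaptive menus of $2\le K\le d$ actions, Jin (2026) shows that the minimax regret is $K^{1/4}\sqrt{dT}$ up to logarithms. We recover the oblivious rate by hiding only the raw feedback and the learner's private computation.

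**Adaptive data analysis.** Checking a public guess against hidden data at a noisy threshold is the idea behind private multiplicative weights (Hardt & Rothblum, 2010) and the reusable holdout (Dwork et al., 2015). Our comparison of close calls with failed checks resembles target charging (Cohen & Lyu, 2023). These privacy analyses pay polynomially in the number of failed checks, which can be of order $d$ here. Lyu & Talwar (2025) prove lower bounds for statistical-query mechanisms that are accurate on both the sample and the population. Our answers need not be close to their sample values.

**Splitting and transforming observations.** We use Gaussian data fission (Rasines & Young, 2023; Leiner et al., 2025) and the matrix-exponential method of Ahlswede & Winter (2002). Lou et al. (2024) use signed kernels to transform specified noise families into others. Our transformation also uses a signed kernel, and it handles an unknown noise law by borrowing a Gaussian observation and returning a more precise one.

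## 2 PROBLEM FORMULATION

In round $t=1,\dots,T$, a task $x_t\in\mathbb R^d$ arrives with a pretrained score $b_0(x_t)$. The organization picks a handler $j_t\in\{0,\dots,H\}$, where $0$ is the machine and $H\ge1$, and an audit decision $q_t\in\{0,1\}$. Mean utilities are

$$\mu_0(x)=b_0(x)+x^\top w^\star-c_0,\qquad \mu_j(x)=x^\top\theta_j^\star-c_j\quad(j\ge1),$$

with known costs $c_j\ge0$. Choosing human $j$ reveals $Y_t(j)=x_t^\top\theta_j^\star+\eta_{j,t}$. An audit costs $c_R>0$, is available on either route, and reveals $Z_t=b_0(x_t)+x_t^\top w^\star+\xi_t$. Throughout, each random coin is independent of everything generated before it.

**Assumption 1 (Regularity).** We have $\|x_t\|\le1$, $|b_0(x_t)|\le B_0$, and $\|w^\star\|,\|\theta_j^\star\|\le S$. Given everything generated before a round's feedback, each noise variable is mean zero and $\sigma$-sub-Gaussian. The bounds $S,\sigma>0$ are known.

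**Assumption 2 (Confidential assessments).** Users choose $(x_t,b_0(x_t))$ as an arbitrary function of the true parameters, their own coins, and all earlier tasks, routes, audit decisions and confidence intervals. They have no other access to the assessments or to the policy's coins.

**Remark 1.** Assumption 2 is the restriction we add to the DELEGATE-UCB model. It can fail if users see the same output that the auditor grades. Human-route audits help to enforce it, because the audited AI candidate is never delivered. Section 4.2 gives a variant that uses only such audits.

**Benchmark and regret.** Let $g_t=\max_j\mu_j(x_t)-\mu_{j_t}(x_t)$ and $N_{\rm aud}=\sum_tq_t$. For $\epsilon\ge0$, define

$$\mathrm{Reg}^{(\epsilon)}(T)=\mathbb E\Big[\sum_{t=1}^T[g_t-\epsilon]_++c_RN_{\rm aud}\Big],\qquad \mathrm{Reg}(T)=\mathrm{Reg}^{(0)}(T).$$

The constant $M=2(B_0+S+\max_jc_j)+c_R$ bounds $g_t+c_R$.

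## 3 EVERY DIRECTION MUST BE PAID FOR

We first record what delegation costs when tasks do not adapt at all.

**Theorem 1 (Lower bound).** *Let $T\ge d$ and $0\le\epsilon<\Delta\le S/\sqrt d$. For every policy there is an instance with a fixed task sequence, zero execution costs and $\mathcal N(0,\sigma^2)$ noise on which*

$$\mathrm{Reg}^{(\epsilon)}(T)\ge\max\left\{\min\Big\{\frac{c_Rd\sigma^2}{4\Delta^2},\frac{(\Delta-\epsilon)T}{8}\Big\},\ (\Delta-\epsilon)\min\Big\{\frac T8,\frac{dH\sigma^2}{16\Delta^2}\Big\}\right\}.$$

The proof is a standard testing argument (Appendix B.3). Taking $\Delta=\sigma\sqrt{dH/T}$, $\Delta=(c_Rd\sigma^2/T)^{1/3}$ and $\Delta=2\epsilon$ gives the following.

**Corollary 1 (Minimax rates).** *For all sufficiently large $T$, the minimax regret is $\Omega(\sigma\sqrt{dHT}+(c_Rd\sigma^2)^{1/3}T^{2/3})$. If $0<\epsilon\le S/(2\sqrt d)$, the minimax $\epsilon$-insensitive regret is $\Omega(\sigma^2Hd/\epsilon+c_R\sigma^2d/\epsilon^2)$ for all sufficiently large $T$.*

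## 4 SEALED-UCB: ROUTING WITH PUBLISHABLE INTERVALS

SEALED-UCB gives all assessments to an internal *curator* and routes using only the curator's answers.

**Definition 1 (Curator protocol).** Fix $\theta\in\mathbb R^D$ with $\|\theta\|\le\bar S$. An analyst makes at most $N$ requests, each naming a vector $x$ with $\|x\|\le1$.

- On OBSERVE$(x)$, the curator privately receives a label $y$ and returns nothing. Given everything generated earlier, $y-x^\top\theta$ is mean zero and $\sigma$-sub-Gaussian.
- On QUERY$(x)$, the curator returns a number $\widehat m(x)$.

The analyst chooses requests using $\theta$, its own coins and the earlier answers.

For a failure probability $\delta\in(0,1)$, set

$$L=\Big\lceil\log\frac{20N^2(1+\bar S/\sigma)}{\delta}\Big\rceil,\quad h=\frac1{1600L^3},\quad\gamma=\frac h{2(1-h)},\quad\lambda=\frac{e^{-2L}}{\bar S^2},\quad\beta=41L^{5/2}.$$

Interval widths come from a weighted design matrix $W$, initially $\lambda I$. Write $\omega(x)=(x^\top W^{-1}x)^{1/2}$. Each request OBSERVE$(x)$ performs the update

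$$\alpha=\frac{\gamma}{\sigma^2+\omega(x)^2},\qquad W\leftarrow W+\alpha xx^\top.\tag{1}$$

Thus the widths depend only on the requests. Appendix A specifies the answers.

For delegation, take $\theta=(w^\star,\theta_1^\star,\dots,\theta_H^\star)$ and let $x^{[j]}$ be $x$ placed in block $j$. Use $\bar S=S\sqrt{H+1}$, $N=(H+2)T$ and $\delta=1/(T+1)$.

> **Algorithm 1: SEALED-UCB with audit precision $\zeta>0$.** In round $t$:
>
> 1. For every $j$, call QUERY$(x_t^{[j]})$ and set $U_j=b_0(x_t)\mathbf 1\{j=0\}-c_j+\widehat m(x_t^{[j]})+\beta\omega(x_t^{[j]})$.
> 2. Route to $j_t\in\arg\max_jU_j$.
> 3. If $j_t\ge1$, call OBSERVE$(x_t^{[j_t]})$ with label $Y_t(j_t)$.
> 4. If $j_t=0$ and $2\beta\omega(x_t^{[0]})>\zeta$, audit and call OBSERVE$(x_t^{[0]})$ with label $Z_t-b_0(x_t)$.

### 4.1 THEORETICAL ANALYSES

Below, $\widetilde O$ hides powers of $L$. The proofs are in Appendix B. The widths satisfy the usual potential bound, up to logarithms.

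**Proposition 1 (Width budget).** *Suppose the coordinates are split into blocks of size $d$ and each observed vector lies in one block. Let $\omega_i$ be the width of observation $i$ just before its update. Then, for each block,*

$$\sum_{i\text{ in the block}}\min\{1,\omega_i^2/\sigma^2\}\le\Lambda:=32Ld/h=O(dL^4).$$

Coverage rests on a result about the *Gaussian game*, in which an analyst makes at most $N$ requests of two kinds. On ADD, it picks a new coordinate $f_i\in\mathbb R$, and the curator privately receives a fresh sample $Y_i\sim\mathcal N(f_i,1)$. On ASK$(c)$, where $c$ is supported on the existing coordinates, the curator must estimate $\langle c,f\rangle$. The analyst knows $f$ and sees all answers.

**Theorem 2 (Adaptive linear queries).** *For every integer $L\ge\log(20N^2)$, there is a polynomial-time curator for the Gaussian game with the following guarantee. Against any analyst, with probability at least $1-8N^2e^{-L}$, every answer is within $40L^{5/2}\|c\|_2$ of $\langle c,f\rangle$.*

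A single nonadaptive query already forces an error of order $\|c\|_2$. The construction has three parts.

1. A hidden Gaussian sample can simulate fresh measurements in adaptively chosen directions. The only limit is on the *operator norm* of their total information matrix.
2. The curator checks a working estimate against fresh measurements and moves each failed direction to a lower level. Failed directions at one level are orthogonal, and the dimension falls by a factor of four per level. All failed checks together therefore have logarithmic operator norm.
3. A second hidden estimate, the *screen*, lets the curator skip checks that would pass anyway. With high probability the screen changes no answer, so the analyst cannot adapt to it.

These simulations need Gaussian noise of known variance. The next result supplies it.

**Theorem 3 (Gaussian surrogates).** *In the setting of Definition 1, there is an online polynomial-time procedure that turns each label into a surrogate $\widetilde y$ with the following guarantee. Consider any party whose requests depend on the labels only through the surrogates. The joint law of its coins, requests and surrogates is within total variation $7Ne^{-L}$ of the law obtained when each surrogate is a fresh $\mathcal N(x^\top\theta,1/\alpha)$ sample, with $\alpha$ as in (1).*

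Composing the two gives our main result.

**Theorem 4 (Publishable intervals).** *There is a polynomial-time curator for Definition 1 such that, against every analyst, with probability at least $1-\delta$ all queries satisfy*

$$|\widehat m(x)-x^\top\theta|\le\beta\,\omega(x).$$

*The radius $\beta=41L^{5/2}$ does not depend on the dimension.*

To state the regret bounds, let $\Gamma=4\beta^2\sigma^2\Lambda=\widetilde O(\sigma^2d)$ and $E_0=(H+2)M\Lambda+M=\widetilde O(MHd)$.

**Theorem 5 (Total regret).** *Under Assumptions 1 and 2, SEALED-UCB always has $N_{\rm aud}\le\Lambda+\Gamma/\zeta^2$, and*

$$\mathrm{Reg}(T)\le\sqrt{(H+1)\Gamma T}+\zeta T+c_R\Gamma/\zeta^2+E_0.$$

*With $\zeta=(c_R\Gamma/T)^{1/3}$, the regret is $\widetilde O\big(\sigma\sqrt{dHT}+(c_Rd\sigma^2)^{1/3}T^{2/3}+MHd\big)$.*

### 4.2 KNOWN MARGINS AND ORGANIZATIONAL TOLERANCE

**Theorem 6 (Margin and tolerance).** *Suppose Assumptions 1 and 2 hold.*

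*(a) If the machine's gap is at least a known $\underline\Delta>0$ whenever it is suboptimal, then $\zeta=\underline\Delta/2$ gives*

$$\mathrm{Reg}(T)\le\sqrt{(H+1)\Gamma T}+4c_R\Gamma/\underline\Delta^2+E_0.$$

*(b) For any $\epsilon>0$, the choice $\zeta=\epsilon$ gives*

$$\mathrm{Reg}^{(\epsilon)}(T)\le\frac{(H+1)\Gamma}{4\epsilon}+\frac{c_R\Gamma}{\epsilon^2}+E_0.$$

Theorems 5 and 6(b) match Corollary 1 up to logarithmic factors and $E_0$. At this level of precision, informed users who watch every decision cost no more than a fixed task list.

The organization can also give each audited task to a human and discard that round's human assessment unread. The curator is then used exactly as before, and each audit round costs at most $M$. Both theorems hold with $c_R$ replaced by $M$, and no audited AI output reaches a user.

## 5 CONSEQUENCES BEYOND DELEGATION

**Corollary 2.** *Let feature vectors have norm at most one, let $\|\theta\|\le S$, and let the noise be as in Definition 1. Inputs may depend on $\theta$ and on all of the learner's past outputs, but not otherwise on its labels. The following guarantees are attainable in polynomial time.*

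*(a) **Prediction with abstention.** In $\mathbb R^d$, suppose labels are received only on abstentions. With probability $1-\delta$, every prediction is within $\epsilon$ of $x_t^\top\theta$, and there are $\widetilde O(d+\sigma^2d/\epsilon^2)$ abstentions.*

*(b) **Linear bandits.** With menus of at most $K$ actions in $\mathbb R^d$, the expected regret is $\widetilde O(\sigma\sqrt{dT}+Sd)$, with polylogarithmic dependence on $K$.*

*(c) **Kernel regression.** Suppose the noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma$ known, and the features lie in any Hilbert space. Let $V=\lambda_0I+\sum_ix_ix_i^\top$ for any $\lambda_0>0$, and let $L=\lceil\log(20N^2/\delta)\rceil$. With probability $1-\delta$, all answers over $N$ requests satisfy*

$$|\widehat m(x)-\langle x,\theta\rangle|\le\big(40L^{5/2}\sigma+\sqrt{\lambda_0}\,S\big)\|x\|_{V^{-1}}.$$

For $K=d$, part (b) lies below the fully adaptive minimax rate of Jin (2026) by a factor $d^{1/4}$, up to logarithms. Confidentiality therefore cannot be dropped from Theorem 4. The radius in part (c) has no information-gain term.

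## 6 CONCLUSION

The dimension factor in adaptive confidence intervals can be avoided whenever the environment sees the learner's conclusions but not its raw data. For delegation, this reduces the audits needed at a given precision from quadratic to linear in the task dimension and determines the minimax regret up to logarithms. Our results are theoretical. The constants and logarithmic powers are large ($\Gamma=O(\sigma^2dL^9)$), and we claim no practical gain at moderate dimension. Running times assume real arithmetic and exact sampling. Environments that observe part of the assessment noise remain to be studied.

## A ALGORITHMIC DETAILS AND CURATOR MECHANISMS

### A.1 GAUSSIAN ACCOUNTS

An *account* is a pair $(A,r)$ with $A\succ0$. It is *valid for $\theta$* if $r\sim\mathcal N(A\theta,A)$. It supports two operations.

- **Deposit** of $G$ in direction $u$ with precision $p$: replace the account by $(A+puu^\top,\ r+puG)$.
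- **Withdrawal** in direction $u$ with precision $p$, allowed when $p\,u^\top A^{-1}u<1$: draw $\chi\sim\mathcal N(0,1/p-u^\top A^{-1}u)$, output $G=u^\top A^{-1}r+\chi$, and replace the account by $(A-puu^\top,\ r-puG)$.

A withdrawal is allowed exactly when the remaining matrix is positive definite.

**Lemma 1 (Data fission).** *Depositing an independent $\mathcal N(u^\top\theta,1/p)$ sample preserves validity. A withdrawal from a valid account outputs $G\sim\mathcal N(u^\top\theta,1/p)$ and leaves a valid account that is independent of $G$.*

*Proof.* The first claim follows by adding means and covariances. For the second, $G$ has mean $u^\top\theta$ and variance $1/p$, and $\mathrm{Cov}(r,G)=u$. Hence $r'=r-puG$ is uncorrelated with $G$, and the two are jointly Gaussian. The mean of $r'$ is $(A-puu^\top)\theta$. Its covariance is $A-2puu^\top+puu^\top=A-puu^\top$. ∎

We apply the lemma conditionally on earlier outputs, so directions and precisions may depend on them.

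### A.2 ANSWERING LINEAR QUERIES

For the Gaussian game, set

$$J=\lfloor\log_4N\rfloor+1\le\min\{L,N\},\qquad\varsigma^2=8L+3,\qquad a=\varsigma\sqrt{2L}\le5L.$$

The curator keeps an account on the existing coordinates. MEASURE$(u)$ denotes a withdrawal in direction $u$ with precision $\varsigma^{-2}$. If a required withdrawal is not allowed, the curator aborts and answers $0$ from then on.

It also keeps a screen vector $F^{\rm scr}$ and lists $\mathcal B_0,\dots,\mathcal B_J$, initially empty, of pairs $(u,v)$. Here $u$ is a unit vector and $v$ estimates $\langle u,f\rangle$. Let $\mathcal U_\ell$ be the span of the vectors in $\mathcal B_\ell$, let $P_\ell$ be the orthogonal projection onto it, and let $F_\ell=\sum_{(u,v)\in\mathcal B_\ell}vu$.

> **Algorithm 2: Curator for the Gaussian game.**
>
> **On ADD**, extend the account by a diagonal entry $1$ and the coordinate $Y_i$. Set $F_i^{\rm scr}=$ MEASURE$(e_i)$. With a second measurement, append $(e_i,\text{MEASURE}(e_i))$ to $\mathcal B_0$.
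>
> **On ASK$(c)$**, first compute $z_\ell=P_\ell c-P_{\ell+1}c$ for $0\le\ell<J$. For each nonzero $z_\ell$, run this *test*:
>
> 1. Set $u=z_\ell/\|z_\ell\|$ and $v=\langle u,F_\ell\rangle$.
> 2. Draw $E\sim\mathrm{Exp}(1)$ and set $\Theta=3a+4a(L-E)$.
> 3. If $|\langle u,F^{\rm scr}\rangle-v|\le\Theta-2a$, the test *passes* and ends.
> 4. Otherwise let $G=$ MEASURE$(u)$. The test *passes* if $|G-v|\le\Theta$. If not, it *fails*, and $(u,G)$ is appended to $\mathcal B_{\ell+1}$.
>
> Let $v_\ell=v$ after a pass and $v_\ell=G$ after a failure. Answer $\sum_\ell\|z_\ell\|v_\ell$.

By induction, the spaces are nested, $\mathcal U_0\supseteq\dots\supseteq\mathcal U_J$, and the vectors in each list are orthonormal. Indeed, $z_\ell\in\mathcal U_\ell\cap\mathcal U_{\ell+1}^\perp$, and during a query only the test at level $\ell$ can change $\mathcal B_{\ell+1}$.

### A.3 PRODUCING GAUSSIAN SURROGATES

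One unbiased label of unknown law can make a Gaussian observation more precise while keeping it almost exactly Gaussian.

**Lemma 2 (Sharpening).** *Let $L\ge1$ be an integer and $h=1/(1600L^3)$. There is a polynomial-time randomized map SHARPEN$(G,y,\tau)$ with the following property for every $f\in\mathbb R$. Suppose $G\sim\mathcal N(f,\tau^2)$ and, given $G$, the variable $y-f$ is mean zero and $\tau$-sub-Gaussian. Then the output is within total variation $6e^{-L}$ of $\mathcal N(f,(1-h)\tau^2)$.*

*Proof.* **Construction.** Let $R=2\sqrt L$ and $s=1/(20L^{3/2})$, so that $h=s^2/4$ and $Ls=1/(10R)$. Expand

$$\exp\big(\tfrac12\arcsin^2\!\sqrt z\big)=\sum_{j\ge0}p_jz^j,\qquad0\le z\le1.$$

The Taylor coefficients of $\arcsin$ are nonnegative, so $p_j\ge0$. Also $p_0=1$ and $\sum_jp_j=e^{\pi^2/8}<4$.

The signed measure $\kappa=\frac12\delta_0-\frac14\delta_s-\frac14\delta_{-s}$ has mass zero, variation norm one, and Fourier transform $\sin^2(s\nu/2)$. Define $\rho=\sum_{j=0}^Lp_j\kappa^{*j}$. It is symmetric, has mass one and variation norm at most $4$, and is supported on $[-Ls,Ls]$.

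Let $k_0$ be the uniform density on this interval, which has height $5R$. Put

$$k(v)=\rho((-\infty,v])-\int_{-\infty}^vk_0.$$

Then $k$ vanishes outside the interval, is odd almost everywhere, and satisfies $|k|\le5$ and $\|k\|_1\le1$. Its distributional derivative is $\rho-k_0$. In particular, $k_0+bk$ is a piecewise linear probability density whenever $|b|\le R$.

SHARPEN clips $(y-G)/\tau$ to $[-R,R]$ to obtain $b$, draws $V$ from $k_0+bk$, and outputs $G+\tau V$.

**Output density.** By translation and scaling, take $f=0$ and $\tau=1$. Let $\varphi$ be the standard normal density. The output has density

$$v\mapsto\int\varphi(g)\big[k_0(v-g)+\mathbb E[b\mid G=g]\,k(v-g)\big]\,dg.$$

Without clipping, $\mathbb E[b\mid G=g]$ would equal $-g$. Since $y-G$ is $\sqrt2$-sub-Gaussian, making this replacement changes the density in $L^1$ by at most

$$\|k\|_1\,\mathbb E(|y-G|-R)_+\le\int_R^\infty2e^{-t^2/4}\,dt\le2e^{-L}.$$

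Because $-g\varphi(g)=\varphi'(g)$, the replacement gives $k_0*\varphi+k*\varphi'=\rho*\varphi$.

**Comparison with the target.** Let $\varphi_{1-h}$ be the $\mathcal N(0,1-h)$ density. The Fourier transform of $\rho*\varphi-\varphi_{1-h}$ is $(\widehat\rho(\nu)-e^{h\nu^2/2})e^{-\nu^2/2}$.

For $|\nu|\le1/s$, we have $z=\sin^2(s\nu/2)\le1/4$, and the full series at $z$ equals $e^{h\nu^2/2}$. Hence $|\widehat\rho(\nu)-e^{h\nu^2/2}|\le4^{-L}$. For $|\nu|>1/s$, the transform is at most $5e^{-\nu^2/4}$ in modulus. The integral of this bound over that range is at most $20s\,e^{-1/(4s^2)}\le4^{-L}$. Fourier inversion now gives $\|\rho*\varphi-\varphi_{1-h}\|_\infty\le4^{-L}$.

Outside $[-R-1,R+1]$, the two functions have total absolute mass at most $10e^{-2L}$. The overall $L^1$ error is therefore at most

$$2e^{-L}+(4\sqrt L+2)4^{-L}+10e^{-2L}\le11e^{-L}.$$

Total variation is half of the $L^1$ distance. ∎

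The Gaussian input to SHARPEN is borrowed from a second account.

> **Algorithm 3: Gaussian surrogates.** Start an account $(W,r)$ with $W=\lambda I$ and $r\sim\mathcal N(0,\lambda I)$. On receiving $(x,y)$, set $\tau^2=\sigma^2+\omega(x)^2$ and $\alpha=\gamma/\tau^2$. Then, in direction $x$:
>
> 1. Withdraw $G$ with precision $\tau^{-2}$.
> 2. Deposit SHARPEN$(G,y,\tau)$ with precision $\tau^{-2}/(1-h)$.
> 3. Withdraw the surrogate $\widetilde y$ with precision $\alpha$.

The first withdrawal is allowed because $\omega(x)^2<\tau^2$. Steps 1 and 2 together add $2\alpha xx^\top$ to $W$. The last withdrawal is therefore allowed too, and the net update is (1).

**The full curator.** On the $i$th request OBSERVE$(x_i)$, run Algorithm 3 and pass $Y_i=\sqrt{\alpha_i}\,\widetilde y_i$ to Algorithm 2 as a new coordinate. On QUERY$(x)$, return the answer to ASK$(c)$, where

$$c_i=\sqrt{\alpha_i}\;x_i^\top W^{-1}x.\tag{2}$$

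## B PROOFS OF CONFIDENCE AND REGRET GUARANTEES

### B.1 PROOF OF THEOREM 2

Pad all vectors with zeros so that they lie in $\mathbb R^N$. Once a vector $u$ has been used, later coordinates do not change $\langle u,f\rangle$. There are at most $NJ\le N^2$ tests.

**Step 1: Measurements are fresh.** Condition on the analyst's coins, the thresholds and the measurement outputs generated so far. We claim that the account is valid for the current $f$.

An ADD preserves validity, because $f_i$ is determined by the conditioning and $Y_i$ is a fresh sample. A measurement preserves it by Lemma 1, because its direction is also determined by the conditioning. The same lemma shows that, until an abort, MEASURE$(u)$ returns $\langle u,f\rangle$ plus fresh $\mathcal N(0,\varsigma^2)$ noise.

We may therefore generate the run from the following independent variables:

- the analyst's coins;
- a screen noise vector $\xi^{\rm scr}\sim\mathcal N(0,\varsigma^2I_N)$;
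- one $\mathcal N(0,\varsigma^2)$ noise for each entry of $\mathcal B_0$;
- for each test, an exponential variable $E$ and one $\mathcal N(0,\varsigma^2)$ noise, which is used if the test measures.

On the same variables, define the *ideal run*. It omits line 3 of the test, always measures, and never aborts. The ideal run does not depend on $\xi^{\rm scr}$.

Let $\mathcal E_1$ be the event that, in the ideal run,

- every $\mathcal B_0$ noise and every test noise has modulus at most $a$;
- every test has $E\le L$;
- every tested direction satisfies $|\langle u,\xi^{\rm scr}\rangle|\le a$.

Given the ideal run, each $\langle u,\xi^{\rm scr}\rangle$ is $\mathcal N(0,\varsigma^2)$. A union bound gives $\mathbb P(\mathcal E_1^c)\le7N^2e^{-L}$. On $\mathcal E_1$, every threshold satisfies $3a\le\Theta\le3a+4aL$.

**Step 2: The ideal run is accurate.** Assume $\mathcal E_1$. Let $d_\ell$ be the final length of $\mathcal B_\ell$, and define from the final list

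$$\varepsilon_\ell=\sum_{(u',v')\in\mathcal B_\ell}\big(v'-\langle u',f\rangle\big)u'.$$

Every stored value is a measurement with error at most $a$, so $\|\varepsilon_\ell\|^2\le a^2d_\ell$.

Consider a test at level $\ell$. Its direction $u$ lies in the current $\mathcal U_\ell$ and is orthogonal to every later entry of $\mathcal B_\ell$. Hence $v-\langle u,f\rangle=\langle u,\varepsilon_\ell\rangle$. If the test fails, this quantity exceeds $\Theta-a\ge2a$ in modulus. The failed directions at level $\ell$ form the orthonormal list $\mathcal B_{\ell+1}$, so Bessel's inequality gives

$$4a^2d_{\ell+1}\le\|\varepsilon_\ell\|^2\le a^2d_\ell.$$

Thus $d_J\le N4^{-J}<1$. It follows that $P_J=0$ throughout, and every query is the orthogonal sum $c=\sum_{\ell<J}z_\ell$.

The error of $v_\ell$ is at most $a$ after a failure and at most $\Theta+a\le4a(L+1)$ after a pass. Each answer therefore has error at most

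$$4a(L+1)\sum_{\ell<J}\|z_\ell\|\le4a(L+1)\sqrt J\,\|c\|\le40L^{5/2}\|c\|.$$

Orthonormality at each level also gives

$$\sum_{\text{failed tests}}uu^\top\preceq JI.\tag{3}$$

**Step 3: Close calls have small operator norm.** This step concerns the ideal run and does not condition on $\mathcal E_1$. For a test, let $\Delta=|v-\langle u,f\rangle|$. Call the test *close* if $\Theta<\Delta+3a$ and *decisive* if $\Theta<\Delta-a$. Every decisive test is close.

The pair $(u,\Delta)$ is determined before $E$ is drawn, and

$$\mathbb P(\Theta<t)=\min\{1,\ e^{(t-3a)/(4a)-L}\}.$$

Given the past, we therefore have $\mathbb P(\text{close})\le e\,\mathbb P(\text{decisive})$. Put $\chi=\frac14\mathbf 1\{\text{close}\}-\mathbf 1\{\text{decisive}\}$. Still given the past,

$$\mathbb Ee^\chi-1\le\mathbb P(\text{decisive})\big[(e-1)(e^{1/4}-1)-(1-e^{-3/4})\big]\le0,$$

since the bracket is less than $0.49-0.52$.

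For the $k$th test, let $X_k=\chi uu^\top$, and let $X_k=0$ if there is no such test. Since $e^{X_k}=I+(e^\chi-1)uu^\top$, its conditional expectation is at most $I$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. Applying it one test at a time gives $\mathbb E\operatorname{tr}\exp(\sum_kX_k)\le N$. By Markov's inequality, the event $\mathcal E_2=\{\sum_kX_k\preceq LI\}$ has probability at least $1-Ne^{-L}$.

On $\mathcal E_1$, every decisive test fails. On $\mathcal E_1\cap\mathcal E_2$, inequality (3) then yields

$$\sum_{\text{close tests}}uu^\top\preceq4(J+L)I\preceq8LI.\tag{4}$$

**Step 4: The real and ideal runs agree.** Assume $\mathcal E_1\cap\mathcal E_2$, and suppose the runs agree up to some test. Let $G$ be that test's measurement in the ideal run.

If the real test ends at line 3, then

$$|G-v|\le|\langle u,F^{\rm scr}\rangle-v|+2a\le\Theta,$$

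so the ideal test passes too. Otherwise $\Delta>\Theta-3a$, so the test is close. The real run then takes the same measurement and reaches the same result, provided the withdrawal is allowed.

The withdrawals requested so far consist of two for each coordinate and a subset of the ideal run's close tests. By (4), their total precision matrix is at most $(8L+2)\varsigma^{-2}I\prec I$. The account has received the identity matrix on the existing coordinates, so every withdrawal is allowed.

By induction, the real run never aborts and gives the ideal run's answers. This happens with probability at least $1-8N^2e^{-L}$. Each request uses polynomially many arithmetic operations. ∎

### B.2 CONFIDENCE AND POTENTIAL BOUNDS

**Proof of Theorem 3.** Let the *outside record* consist of the party's coins, requests and surrogates so far. Let the *state* be this record together with the account of Algorithm 3. Raw labels are not part of the state.

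Define an ideal process by making two changes. It starts with $r\sim\mathcal N(\lambda\theta,\lambda I)$, and it replaces each output of SHARPEN by a fresh $\mathcal N(x^\top\theta,(1-h)\tau^2)$ sample. By Lemma 1 and induction, its account is always valid given the outside record. Each of its surrogates is a fresh $\mathcal N(x^\top\theta,1/\alpha)$ sample.

We bound the total variation between the real and ideal state laws. Initially, Pinsker's inequality bounds it by $\sqrt\lambda\|\theta\|/2\le e^{-L}$. The party's moves apply the same Markov kernel in both processes, so they cannot increase it.

Consider an observation in the real process. By the tower property, the conditional law of $y$ given the state and $G$ has mean $x^\top\theta$ and is $\sigma$-sub-Gaussian about that mean. Choose a version with this property everywhere, using the point mass at $x^\top\theta$ on the exceptional null set. This defines a Markov kernel $\mathcal K$ that carries the real state law to the next real state law.

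Now apply $\mathcal K$ to the *ideal* state law. Condition on the outside record and on the account left by the first withdrawal. By Lemma 1, $G\sim\mathcal N(x^\top\theta,\tau^2)$. Since $\sigma\le\tau$, Lemma 2 shows that the output of SHARPEN is conditionally within $6e^{-L}$ of its ideal replacement. The remaining operations are the same in both processes.

By data processing and the triangle inequality, each observation increases the distance by at most $6e^{-L}$. The final distance is at most $(6N+1)e^{-L}\le7Ne^{-L}$. ∎

**Proof of Theorem 4.** The analyst and Algorithm 2 together form a party as in Theorem 3. At a cost of $7Ne^{-L}$ in probability, we may assume the surrogates are exactly Gaussian. The weights $\alpha_i$ and the vectors (2) are functions of the requests. Algorithm 2 is therefore playing the Gaussian game with $f_i=\sqrt{\alpha_i}\,x_i^\top\theta$.

Since $\sum_i\alpha_ix_ix_i^\top=W-\lambda I$, we have

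$$\|c\|^2=x^\top W^{-1}(W-\lambda I)W^{-1}x\le\omega(x)^2,$$

$$|\langle c,f\rangle-x^\top\theta|=\lambda|x^\top W^{-1}\theta|\le\sqrt\lambda\,\bar S\,\omega(x)\le\omega(x).$$

By Theorem 2, all errors are at most $(40L^{5/2}+1)\omega(x)\le\beta\omega(x)$. The total failure probability is at most $15N^2e^{-L}\le\delta$. ∎

**Proof of Proposition 1.** The matrix $W$ stays block diagonal. Observation $i$ multiplies the determinant of its block by $1+\gamma\pi_i$, where $\pi_i=\omega_i^2/(\sigma^2+\omega_i^2)$. Since $h/2\le\gamma\le1$, we have $\log(1+\gamma\pi_i)\ge h\pi_i/4$.

Each weight satisfies $\alpha_i\le\sigma^{-2}$, so the block determinant grows in total by a factor of at most $(1+N/(\lambda\sigma^2))^d\le e^{4Ld}$. Hence $\sum_i\pi_i\le16Ld/h$. Finally, $\min\{1,\omega_i^2/\sigma^2\}\le2\pi_i$. ∎

### B.3 PROOF OF THEOREM 1

Set $b_0=0$. Present each of $e_1,\dots,e_d$ exactly $m=\lfloor T/d\rfloor$ times, and use $x=0$ in the remaining rounds. Then $dm\ge T/2$. In the instances below, each wrong route contributes $\Delta-\epsilon$ to the regret.

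**Audit term.** Set all human parameters to zero and draw $w^\star$ uniformly from $\{\pm\Delta\}^d$. Let $n_i$ count the audits of $e_i$. For parameters $w$ and $w'$ that differ only in coordinate $i$, the history laws have relative entropy $2\Delta^2\mathbb E_wn_i/\sigma^2$. By Pinsker's inequality, their total variation is at most $(\Delta/\sigma)\sqrt{\mathbb E_wn_i}$.

On task $e_i$, every route is wrong under exactly one of $w$ and $w'$. Let $\bar n$ be the expected number of audits under the prior. Averaging over $w$ and $i$ and using Jensen's inequality, the expected number of wrong routes is at least

$$\frac{dm}2\Big(1-\frac\Delta\sigma\sqrt{\bar n/d}\Big).$$

So either $\bar n>d\sigma^2/(4\Delta^2)$, or there are at least $T/8$ wrong routes in expectation. This gives the first term.

**Human term.** Set $w^\star=0$ and $m'=\min\{m,\lceil H\sigma^2/(4\Delta^2)\rceil\}$.

Suppose $H\ge2$. For each coordinate independently, give a uniformly random human the value $\Delta$ and all others zero. Fix a coordinate $i$ and the choices for the other coordinates. Consider the history up to the decision at the $m'$th visit to $e_i$. Let $\mathbb P_j$ be its law when human $j$ has value $\Delta$ there, and let $\mathbb P_0$ be its law when nobody does.

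If $n_j$ counts assignments to $j$ in the first $m'-1$ visits, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\Delta^2\mathbb E_0n_j/(2\sigma^2)$. The total variation, averaged over $j$, is thus at most

$$\frac{\Delta}{2\sigma}\sqrt{\frac{m'-1}{H}}\le\frac14.$$

Each of these $m'$ visits is routed correctly with probability at most $1/H+1/4\le3/4$.

If $H=1$, draw $\theta_1^\star$ uniformly from $\{\pm\Delta\}^d$. Over the same history, flipping coordinate $i$ changes the law by at most $(\Delta/\sigma)\sqrt{m'-1}\le1/2$ in total variation. Each visit is again routed wrongly with probability at least $1/4$.

In both cases the expected number of wrong routes is at least $dm'/4\ge\min\{T/8,\ dH\sigma^2/(16\Delta^2)\}$. ∎

### B.4 REGRET UPPER BOUNDS

**Proof of Theorems 5 and 6.** By Assumption 2, the users and the routing rule together form an analyst. Algorithm 1 makes at most one observation per round, so Assumption 1 gives the noise condition of Definition 1. The event of Theorem 4 thus fails with probability at most $1/(T+1)$, which contributes at most $M$ to either expected regret.

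Write $\omega_t=\omega(x_t^{[j_t]})$ for the chosen handler's width before the update. Every audit has $\omega_t>\zeta/(2\beta)$. Proposition 1, applied to the machine block, gives

$$N_{\rm aud}\le\Lambda\big(1+4\beta^2\sigma^2/\zeta^2\big)=\Lambda+\Gamma/\zeta^2.$$

On the event of Theorem 4, optimism gives $g_t\le U_{j_t}-\mu_{j_t}(x_t)\le2\beta\omega_t$. Divide the rounds into three groups.

1. *Rounds with an observation and $\omega_t>\sigma$.* By Proposition 1 there are at most $(H+1)\Lambda$ of them, and each has $g_t\le M$.
2. *Rounds with an observation and $\omega_t\le\sigma$.* By Proposition 1 these satisfy $\sum g_t^2\le4\beta^2\sigma^2(H+1)\Lambda=(H+1)\Gamma$.
3. *Unaudited machine rounds.* These have $g_t\le\zeta$.

The first group, the cost $c_R\Lambda$ and the failure event contribute at most $E_0$ in total. By Cauchy–Schwarz, the second group has routing loss at most $\sqrt{(H+1)\Gamma T}$. The third has routing loss at most $\zeta T$. This proves Theorem 5.

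With a known margin and $\zeta=\underline\Delta/2$, every round in the third group has $g_t=0$. This proves Theorem 6(a).

With $\zeta=\epsilon$, the third group has no excess loss. On the second group, use $[g-\epsilon]_+\le g^2/(4\epsilon)$. This proves Theorem 6(b). ∎

**Proof of Corollary 2.** For (a), use the curator with $N=2T$ and a single block. Predict $\widehat m(x_t)$ if $\beta\omega(x_t)\le\epsilon$, and otherwise abstain and observe. Theorem 4 gives accuracy. Proposition 1 bounds the number of abstentions by $\Lambda(1+\beta^2\sigma^2/\epsilon^2)$.

For (b), take $N=(K+1)T$ and $\delta=1/(T+1)$. Query every action, play a maximizer of $\widehat m+\beta\omega$, and observe it. Only the first two groups above occur, and each gap is at most $2S$. The expected regret is at most $\sqrt{\Gamma T}+2S(\Lambda+1)$.

For (c), apply Theorem 2 directly with $Y_i=y_i/\sigma$ and $c_i=\sigma\langle x_i,V^{-1}x\rangle$. These coefficients can be computed from the kernel matrix. As in the proof of Theorem 4, $\|c\|\le\sigma\|x\|_{V^{-1}}$ and $|\langle c,f\rangle-\langle x,\theta\rangle|\le\sqrt{\lambda_0}\,S\|x\|_{V^{-1}}$. ∎
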